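\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Service Placement Guarantees via a Least-Loaded Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile edge computing (MEC), services of different sizes are stored on nodes of limited capacity. Each user requests one service and earns the best of the nonnegative rewards offered by the nodes that hold it. Pasteris, Wang, Herbster and He proved that a deterministic polynomial-time algorithm attains a fraction $(1-e^{-1})/4$ of the optimal reward, and a fraction $1-e^{-(1-\sqrt{\beta})^2}$ when the ratio $\beta$ of the largest service size to the smallest capacity is below $1$. We give a short, self-contained proof of this theorem. Our algorithm repeatedly lets the node with the least relative load take the service with the largest gain per unit size, and finally separates the services that overflow from those that fit. A single inequality about this process gives both guarantees, with the larger ratios $(1-e^{-1/2})/2$ and, for $\beta<1$, $1-e^{-(1-\beta)/(1+\beta)}$. The proof needs no linear program, probability, knapsack subroutine or tuning parameter.
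\end{abstract}

\section{Introduction}
\label{sec:intro}

Mobile edge computing (MEC) shortens response times by running services on nodes close to their users. A node can store only a limited selection of services, and the benefit to a user depends on which node serves it. The operator must therefore decide where to put copies of each service. Pasteris, Wang, Herbster and He~\cite{PWHH} modeled this decision as the general service placement (GSP) problem. Let $\beta$ be the largest service size divided by the smallest node capacity. Their main theorem is that GSP has a deterministic polynomial-time algorithm with approximation ratio\footnote{An algorithm has ratio $\rho$ if it returns a feasible placement whose reward is at least $\rho$ times the optimum.} at least
\begin{equation}
\frac{1-e^{-1}}{4}
\quad\text{and, if $\beta<1$,}\quad
1-e^{-(1-\sqrt{\beta})^2}.
\label{eq:target}
\end{equation}

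The proof in~\cite{PWHH} converts GSP to a covering problem, solves a linear program (LP), and divides the nodes into slots of graded sizes. It then derandomizes two random allocations, one for each bound in~\eqref{eq:target}. Algorithms for separable assignment can reach higher ratios, but they use the ellipsoid method~\cite{FGMS} or a randomized process on the multilinear extension~\cite{CCPV,GKSS}. Filling the nodes one after another~\cite{CKR,CK} is elementary, but cannot guarantee more than $1/2$, whereas the second bound in~\eqref{eq:target} tends to $1-e^{-1}$ as $\beta\to0$.

We show that a plain greedy algorithm suffices, provided that all nodes fill at the same relative pace. Spending several budgets evenly is a known idea. The closest work is that of Sun, Zhang and Zhang~\cite{SZZ}, who do so in a prescribed number of rounds for other submodular problems. We dispense with rounds by viewing the load of a node as a clock and crediting the gain of a service gradually while it loads. The credited reward then obeys a first-order differential inequality that holds for services of every size.

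Our contributions are as follows:

1) We prove the theorem of~\cite{PWHH} with one algorithm, which works directly on GSP and does not need to know $\beta$. The analysis consists of one inequality (Theorem~\ref{thm:key}) and its integration, and it invokes no outside result.

2) We obtain the ratio $(1-e^{-1/2})/2$ for all instances, and $1-e^{-(1-\beta)/(1+\beta)}$ when $\beta<1$ (Theorem~\ref{thm:main}). Each exceeds its counterpart in~\eqref{eq:target}. The first rises from about $0.158$ to $0.197$, and at $\beta=0.1$ the second rises from about $0.37$ to $0.56$.

\section{Problem Formulation}
\label{sec:problem}

\subsection{General Service Placement (GSP)}

\subsubsection{Input}
We are given finite nonempty sets $S$ of services, $V$ of nodes and $U$ of users. Service $i$ has size $s_i>0$ and node $j$ has capacity $c_j>0$. User $k$ requests service $\xi_k\in S$ and earns $\hat r_k(j)\ge0$ if served by node $j$. Put
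\[
\beta:=\frac{\max_i s_i}{\min_j c_j},
\qquad b:=\min\{\beta,1\}.
\]

\subsubsection{Service Placement}
A \emph{placement} is a set $A\subseteq S\times V$, where the pair $(i,j)$ stands for a copy of service $i$ on node $j$. It is \emph{feasible} if $\sum_{i:(i,j)\in A}s_i\le c_j$ for every node $j$.

\subsubsection{Objective}
With $\max\emptyset:=0$, the reward of $A$ is
\[
f(A):=\sum_{k\in U}v_k(A),
\quad
v_k(A):=\max_{j:(\xi_k,j)\in A}\hat r_k(j).
\]
Let $R$ be the largest reward of a feasible placement. The set-constrained problem SPSC of~\cite{PWHH} is the special case in which $\hat r_k$ is constant on a set of nodes and zero elsewhere, so our results cover it too.

\subsection{Marginal Gains}

The \emph{gain} from adding the pair $p=(i,j)$ to $A$ is
\begin{align*}
\Delta(p\mid A)&:=f(A\cup\{p\})-f(A)\\
&\phantom{:}=\sum_{k:\xi_k=i}\max\{0,\hat r_k(j)-v_k(A)\}.
\end{align*}
It is nonnegative, and it can only decrease as $A$ grows. Adding the pairs of any placement $O$ to $A$ one at a time therefore gives
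\begin{equation}
f(O)\le f(A\cup O)\le f(A)+\sum_{p\in O}\Delta(p\mid A).
\label{eq:sub}
\end{equation}

\textbf{Outline:} Section~\ref{sec:llg} presents the algorithm and the inequality that governs it. Section~\ref{sec:overall} deduces the approximation ratios and the running time. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and conclude.

\section{Least-Loaded Greedy Algorithm (LLG)}
\label{sec:llg}

\textbf{Procedure of LLG:} Algorithm~\ref{alg:llg} grows a placement $X$ and keeps a clock $t_j$ for each node, which records the fraction of its capacity used so far. The node with the earliest clock takes the service with the largest gain per unit size. A node stops when its clock reaches or passes $1$, and a node that runs out of services has its clock set to $1$. Ties are broken by index.

\begin{algorithm}[t]
\caption{Least-loaded greedy (LLG)}
\label{alg:llg}
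\begin{algorithmic}[1]
\footnotesize
\STATE $X\leftarrow\emptyset$; $Z\leftarrow\emptyset$; $t_j\leftarrow0$ for all $j\in V$;
\WHILE{$\min_j t_j<1$}
  \STATE Choose a node $j$ with the smallest $t_j$;
  \STATE $C\leftarrow\{i\in S: s_i\le c_j,\ (i,j)\notin X\}$;
  \IF{$C=\emptyset$}
    \STATE $t_j\leftarrow1$;
  \ELSE
    \STATE\label{line:greedy} Choose $i\in C$ maximizing $\Delta((i,j)\mid X)/s_i$;
    \STATE Add $(i,j)$ to $X$; $t_j\leftarrow t_j+s_i/c_j$;
    \STATE If $t_j>1$, also add $(i,j)$ to $Z$;
  \ENDIF
\ENDWHILE
\STATE Output whichever of $Y:=X\setminus Z$ and $Z$ has the larger reward;
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:feasible}
Both $Y$ and $Z$ are feasible.
\end{theorem}

\begin{proof}
On node $j$, the set $Y$ keeps only the services added while $t_j$ stayed at most $1$. The set $Z$ has at most one service on $j$, and its size is at most $c_j$.
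\end{proof}

\subsection{Loading Intervals}

From now on $X$ denotes the final set. Consider the step that added $p=(i,j)\in X$. Let $g_p$ be the gain of $p$ at that step, let $a_p$ be the value of $t_j$ just before it, and let $\ell_p:=s_i/c_j\le b$. We say that $p$ is \emph{loading} at the times in $I_p:=[a_p,a_p+\ell_p)$. The intervals of a node follow one another without gaps from time $0$. They cover $[0,1)$ unless the node runs out of services.

\begin{definition}
For $t\in[0,1]$, let $X(t):=\{p\in X:a_p\le t\}$ and
\[
h(t):=\sum_{p\in X}g_p\,\frac{|I_p\cap[0,t]|}{\ell_p},
\qquad
D(t):=\sum_{p\in X:\,t\in I_p}\frac{g_p}{\ell_p},
\]
where $|\cdot|$ denotes length.
\end{definition}

Thus $h$ credits each gain uniformly over its loading interval. It is continuous and piecewise linear, $h(0)=0$, and $h'=D$ except at finitely many points.

Since the earliest clock is always chosen, pairs are added in nondecreasing order of $a_p$. Hence $X(t)$ is an initial segment of the added pairs, and $f(X(t))=\sum_{p\in X(t)}g_p$. This sum differs from $h(t)$ only by the uncredited parts of the pairs loading at time $t$. Each such part is at most $g_p\le b\,g_p/\ell_p$, so
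\begin{equation}
h(t)\le f(X(t))\le h(t)+b\,D(t).
\label{eq:credit}
\end{equation}

\subsection{Growth of the Reward}

\begin{theorem}
\label{thm:key}
For every $t\in[0,1)$,
\[
R\le h(t)+(1+b)\,D(t).
\]
\end{theorem}

\begin{proof}
Let $O$ be an optimal feasible placement, and fix a node $j$. Suppose that $p=(i,j)$ is loading at time $t$. The placement just before $p$ was added is contained in $X(t)$, and gains only decrease. The choice in Line~\ref{line:greedy} therefore gives
\[
\Delta((i',j)\mid X(t))\le s_{i'}\,\frac{g_p}{s_i}
\quad\text{whenever } s_{i'}\le c_j
\]
(the left side is zero if $(i',j)\in X(t)$). The services of $O$ on $j$ have total size at most $c_j$, so their gains with respect to $X(t)$ sum to at most $c_jg_p/s_i=g_p/\ell_p$.

If no pair is loading on $j$ at time $t$, then $j$ has run out of services. In that case $X(t)$ contains every $(i',j)$ with $s_{i'}\le c_j$, and the same sum is zero.

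Summing over the nodes and applying~\eqref{eq:sub}, we get $R\le f(X(t))+D(t)$. Now use the upper bound in~\eqref{eq:credit}.
\end{proof}

\section{Overall Guarantee}
\label{sec:overall}

\subsection{Approximation Ratio}

\begin{theorem}
\label{thm:main}
For every GSP instance, LLG returns a feasible placement with reward at least $\frac12(1-e^{-1/2})R$. If $\beta<1$, the reward is also at least $\bigl(1-e^{-(1-\beta)/(1+\beta)}\bigr)R$. In particular, LLG attains both ratios in~\eqref{eq:target}.
\end{theorem}

\begin{proof}
Feasibility is Theorem~\ref{thm:feasible}. By Theorem~\ref{thm:key}, the continuous function $e^{t/(1+b)}(R-h(t))$ has nonpositive derivative except at finitely many points, so it is at most its initial value $R$. With~\eqref{eq:credit}, this gives
\begin{equation}
f(X(t))\ge h(t)\ge\bigl(1-e^{-t/(1+b)}\bigr)R,
\quad 0\le t\le1.
\label{eq:growth}
\end{equation}

Take $t=1$. We have $X(1)=Y\cup Z$ and $v_k(Y\cup Z)\le v_k(Y)+v_k(Z)$ for each user. Since $b\le1$,
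\[
f(Y)+f(Z)\ge f(X(1))\ge(1-e^{-1/2})R,
\]
which proves the first bound.

If $\beta<1$, take $t=1-\beta$. A pair that starts by time $1-\beta$ finishes by time $1$, so $X(1-\beta)\subseteq Y$. As $b=\beta$, the second bound follows from~\eqref{eq:growth}.

Finally, $1-e^{-1}=(1-e^{-1/2})(1+e^{-1/2})<2(1-e^{-1/2})$, and for $0<\beta<1$,
\[
\frac{1-\beta}{1+\beta}>(1-\beta)^2>(1-\sqrt{\beta})^2.\qedhere
\]
\end{proof}

\subsection{Computational Complexity}

Each iteration adds a new pair or stops a node, so there are at most $(|S|+1)|V|$ iterations. If the current values $v_k$ are stored, one scan of the users computes all gains at the chosen node. The total is therefore
\[
\mathcal{O}\bigl(|S|\,|V|\,(|S|+|V|+|U|)\bigr)
\]
arithmetic operations and comparisons. For rational input, every number that occurs is a signed sum of input numbers, or such a sum divided by an input number, and so has polynomial length. Thus LLG is deterministic and runs in polynomial time. This completes the proof of the theorem of~\cite{PWHH}.

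\subsection{Bad Example for Other Node Orders}

The least-loaded rule cannot simply be dropped. Take two nodes of capacity $n$ and $2n$ services of size $1$, each with its own user, so that $\beta=1/n$. The first $n$ users earn $1+\epsilon$ at node $1$ and $1$ at node $2$, where $\epsilon>0$ is small. The others earn $1$ at node $1$ and nothing at node $2$. Placing the first group on node $2$ and the second on node $1$ earns $2n$.

Suppose that we fill node $1$ optimally before turning to node $2$, or that we always add the feasible pair with the largest gain per unit size. Either way, node $1$ receives the whole first group and node $2$ becomes useless. The ratio is at most $(1+\epsilon)/2$, however small $\beta$ is.

\section{Related Work}
\label{sec:related}

The closest algorithm is due to Sun, Zhang and Zhang~\cite{SZZ}. They show that a deterministic greedy algorithm approaches $1-e^{-1}$ under a partition matroid with large cardinalities. For submodular multiple knapsack, where the value of an item does not depend on its bin, they use $1/\epsilon$ rounds. Some of the bins are filled with items of relative size at most $\epsilon^2$, and each round spends about an $\epsilon$ fraction of their capacity. Chen, Chen and Crawford~\cite{CCC} also give a greedy algorithm that adds blocks of elements under partition constraints.

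The scheme of~\cite{SZZ} can be adapted to GSP. One must then tune the number of rounds to $\beta$, bound the value packed into each slice of capacity, solve a recurrence, and treat separately the services too large for a slice. The slicing also costs a loss of order $\sqrt{\beta}$. Our contribution is the analysis of the least-loaded rule through~\eqref{eq:credit}, which replaces these steps and reduces the loss from $1-e^{-1}$ to $\mathcal{O}(\beta)$.

The other ingredients are classical. Inequality~\eqref{eq:sub} is the standard consequence of monotonicity and submodularity~\cite{FNW}. Choosing by gain per unit size, and comparing the result with an overflowing item, goes back to work on a single budget~\cite{Wolsey,KMN}. Chekuri and Kumar~\cite{CK} split off overflowing items under group budgets. A differential inequality of the same shape as ours underlies the continuous greedy algorithm~\cite{CCPV}. There it describes a fractional solution that must later be rounded, whereas our $h$ only keeps account of an integral one.

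We do not claim the best known ratio for GSP. As noted in~\cite{PWHH}, GSP is a separable assignment problem, and Fleischer, Goemans, Mirrokni and Sviridenko~\cite{FGMS} obtain $1-e^{-1}$ by solving and rounding an LP of exponential size. Given an $\alpha$-approximation for a single bin, continuous greedy~\cite{CCPV} and the Poisson process of Ganz Rozenman, Kulik, Schwartz and Singh~\cite{GKSS} achieve $(1-\epsilon)(1-e^{-\alpha})$ using randomization. Filling one bin at a time~\cite{CKR,CK} achieves $\alpha/(1+\alpha)$. With $\alpha=1/2$ this exceeds our bound for arbitrary sizes, but the example above shows that it cannot give the second bound in~\eqref{eq:target} for small $\beta$.

\section{Conclusion}
\label{sec:conclusion}

Both service placement guarantees of~\cite{PWHH} follow, with better constants, from one greedy process. Its credited reward satisfies $R\le h+(1+b)h'$ at all but finitely many times in $[0,1]$. Reading the resulting bound at time $1$ gives the guarantee for arbitrary sizes, and reading it at time $1-\beta$ gives the guarantee for $\beta<1$.

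\begin{thebibliography}{11}

\bibitem{PWHH}
S.~Pasteris, S.~Wang, M.~Herbster, and T.~He, ``Service placement with provable guarantees in heterogeneous edge computing systems,'' in \emph{Proc. IEEE INFOCOM}, 2019. Extended version: arXiv:1906.07055.

\bibitem{FGMS}
L.~Fleischer, M.~X. Goemans, V.~S. Mirrokni, and M.~Sviridenko, ``Tight approximation algorithms for maximum separable assignment problems,'' \emph{Math. Oper. Res.}, vol.~36, no.~3, pp.~416--431, 2011.

\bibitem{CCPV}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol.~40, no.~6, pp.~1740--1766, 2011.

\bibitem{GKSS}
A.~Ganz Rozenman, A.~Kulik, R.~Schwartz, and M.~Singh, ``A Poisson process for submodular maximization,'' arXiv:2605.03071, 2026.

\bibitem{CKR}
R.~Cohen, L.~Katzir, and D.~Raz, ``An efficient approximation for the generalized assignment problem,'' \emph{Inf. Process. Lett.}, vol.~100, no.~4, pp.~162--166, 2006.

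\bibitem{CK}
C.~Chekuri and A.~Kumar, ``Maximum coverage problem with group budget constraints and applications,'' in \emph{Proc. APPROX}, 2004.

\bibitem{SZZ}
X.~Sun, J.~Zhang, and Z.~Zhang, ``A tight deterministic algorithm for the submodular multiple knapsack problem,'' arXiv:2003.11450, version of Feb.~2021. Also titled ``Simple deterministic approximation for submodular multiple knapsack problem.''

\bibitem{CCC}
W.~Chen, Y.~Chen, and V.~G. Crawford, ``Bicriteria algorithms for submodular cover with partition and fairness constraints,'' arXiv:2601.11755, 2026.

\bibitem{FNW}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions---II,'' \emph{Math. Program. Study}, vol.~8, pp.~73--87, 1978.

\bibitem{Wolsey}
L.~A. Wolsey, ``Maximising real-valued submodular functions: Primal and dual heuristics for location problems,'' \emph{Math. Oper. Res.}, vol.~7, no.~3, pp.~410--425, 1982.

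\bibitem{KMN}
S.~Khuller, A.~Moss, and J.~Naor, ``The budgeted maximum coverage problem,'' \emph{Inf. Process. Lett.}, vol.~70, no.~1, pp.~39--45, 1999.

\end{thebibliography}

\end{document}
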